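\documentclass[11pt,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{rems}[equation]{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\Av}{Av}

\title{A Short Proof of the Edgeworth Expansion\\ for Linear Rank Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schneller's first-order Edgeworth expansion for a general linear rank statistic is derived by a short Fourier argument. One differential inequality for the characteristic function gives both the expansion and the Gaussian decay needed to integrate its remainder. No truncation, Berry--Esseen theorem or permanent inequality is used. The smoothness condition is needed only for the statistic itself and not for submatrices, as Schneller conjectured. The same argument covers smooth test functions and the second order.
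\end{abstract}

\section{Introduction}\label{sec1}

Consider a real $n\times n$ matrix $A=(a_{ij})$, $n\ge2$, and a uniform random permutation $\pi$ of $\{1,\dots,n\}$. Under the null hypothesis, the linear rank statistic with scores $A$ has the law of $T_A=\sum_i a_{i\pi(i)}$. With dots denoting averages, put
\[
\breve a_{ij}=a_{ij}-a_{i\cdot}-a_{\cdot j}+a_{\cdot\cdot},\qquad
\sigma_A^2=\frac1{n-1}\sum_{i,j}\breve a_{ij}^2,\qquad
\hat a_{ij}=\breve a_{ij}/\sigma_A .
\]
The variance of $T_A$ is $\sigma_A^2$ \citep{Hoeffding}, and we assume that it is positive. The standardized statistic is $\mathscr T_A=T_{\hat A}$, where $\hat A=(\hat a_{ij})$. Its distribution function is denoted by $\mathscr F_A$.

Conditions for the convergence of $\mathscr F_A$ to the standard normal distribution function $\Phi$ go back to \citet{Hoeffding}, and \citet{Bolthausen} bounded the error by a constant times $n^{-1}\sum|\hat a_{ij}|^3$. Edgeworth expansions were found by \citet{BvZ} and \citet{Robinson} for two samples, and by \citet{Does} for a class of matrices of rank one. The general case is due to \citet{S89}. We quote that paper in its corrected form \citep{S26}, abbreviated [S]. Its main result, Theorem 2.4, gives the first-order expansion with a remainder of order $n^{-1}\sum\hat a_{ij}^4$, under a condition on second differences.

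The proof in [S], given in full detail in \citet{S25}, is the only one known to us. It applies Stein's method to four coupled permutations built from eight dependent random indices. It also requires a truncation of $A$, Bolthausen's theorem, and a weighted version of that theorem.

Our aim is a proof that needs none of these. In Section \ref{sec3} we show that the characteristic function of $T_A$ solves a linear differential equation, up to an error controlled by the characteristic functions of submatrices. The coefficients of the equation never have to be tracked, because the size of the error forces them to be the cumulants. In Section \ref{sec4} the same equation, applied to the submatrices, shows that the error has Gaussian decay. A convolution in Section \ref{sec5} finishes the proof. The results are stated in Section \ref{sec2}. Sections \ref{sec6} and \ref{sec7} treat van Zwet's conditions and the second order, and are not needed for the main theorem.

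The closest earlier work in method is the Fourier proof of Bolthausen's theorem by \citet{Roos22}, who suggested that his approach should extend to Edgeworth expansions. He too integrates a differential equation whose error involves submatrices, and our identity \eqref{swap} extends the averaging over pairs of columns in the proof of his Lemma 3.1. His proof rests on an explicit identity for permanents and on the permanent inequality of \citet{Roos19}. Here each of the two is replaced by a short induction.

Several other ideas are borrowed. The use of differential equations for characteristic functions of dependent sums is due to \citet{Tikhomirov}. Iterated Taylor expansions that produce cumulants appear in \citet{Barbour} and \citet{RR}. Local changes of a permutation and recursion over submatrices come from \citet{Bolthausen}. Finally, \citet{BR} introduced conditions on differences, with a Fourier proof, for sums of i.i.d.\ variables.

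\section{The results}\label{sec2}

For $F:\R\to\R$ let $\|F\|$ be the supremum norm, let $\Delta_yF(z)=F(z+y)-F(z)$, and let
\[
\omega_k(F,h)=\sup_{0\le y\le h}\|\Delta_y^kF\|.
\]
For an $m\times m$ matrix $B=(b_{ij})$ we write
\[
\varphi_B(t)=\E e^{\ii tT_B},\qquad L_p(B)=\frac1m\sum_{i,j}|b_{ij}|^p .
\]
The set $N(l,B)$ consists of $B$ and its nonempty submatrices that arise by deleting at most $l$ rows and equally many columns. As in [S], put $D_A=L_4(\hat A)^{1/2}$, $E_A=L_5(\hat A)^{1/3}$, $\psi=\Phi'$ and
\begin{align*}
e_{1,A}(x)&=\Phi(x)-\tfrac16\lambda_{1,A}(x^2-1)\psi(x),\\
e_{2,A}(x)&=e_{1,A}(x)-\bigl\{\tfrac1{24}\lambda_{2,A}(x^3-3x)+\tfrac1{72}\lambda_{1,A}^2(x^5-10x^3+15x)\bigr\}\psi(x),
\end{align*}
where
\[
\lambda_{1,A}=\frac1n\sum_{i,j}\hat a_{ij}^3,\qquad
\lambda_{2,A}=D_A^2+\frac3n-\frac3{n^2}\sum_{i,j,k}\bigl(\hat a_{ij}^2\hat a_{ik}^2+\hat a_{ij}^2\hat a_{kj}^2\bigr).
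\]
Since $\sum\hat a_{ij}^2=n-1$, H\"older's inequality shows that
\begin{equation}\label{holder}
1/n\le4D_A^2,\qquad |\lambda_{1,A}|\le D_A\le E_A,\qquad |\lambda_{2,A}|\le19D_A^2 .
\end{equation}

We begin with smooth test functions.

\begin{theorem}\label{smooth}
There is an absolute constant $K_1$ such that, for every $A$ with $\sigma_A>0$ and every twice differentiable $q$ with $q$ and $q''$ bounded,
\[
\Bigl|\E q(\mathscr T_A)-\int q\,e_{1,A}'\,dx\Bigr|\le K_1\bigl(\|q\|+\|q''\|\bigr)D_A^2 .
\]
\end{theorem}

The main theorem concerns the distribution function.

\begin{theorem}\label{main}
There is an absolute constant $K_2$ such that, for every $A$ with $\sigma_A>0$,
\[
\|\mathscr F_A-e_{1,A}\|\le K_2\bigl(\omega_2(\mathscr F_A,D_A)+D_A^2\bigr).
\]
In particular, if
\begin{equation}\label{cond}
|\Delta_y^2\mathscr F_A(z)|\le C_1(D_A^2+y^2)\qquad\text{for } z\in\R,\ 0\le y\le D_A,
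\end{equation}
then $\|\mathscr F_A-e_{1,A}\|\le(2K_2C_1+K_2)D_A^2$.
\end{theorem}

For the second order, third differences take the place of second differences.

\begin{theorem}\label{second}
There is an absolute constant $K_3$ such that, for every $A$ with $\sigma_A>0$,
\[
\|\mathscr F_A-e_{2,A}\|\le K_3\bigl(\omega_3(\mathscr F_A,D_A)+E_A^3\bigr).
\]
\end{theorem}

\begin{rems}
(a) Theorem \ref{smooth} contains Theorem 2.1 of [S]. Theorem 2.4 of [S] reaches the last conclusion of Theorem \ref{main} by assuming the bound in \eqref{cond} for the distribution function of $T_B$, for every $B\in N(8,\hat A)$. We use only the case $B=\hat A$.

(b) For $B=\hat A$, condition (2.8) of [S] provides on each interval $[z,z+3E_A]$ a quadratic polynomial within $28C_2E_A^3$ of $\mathscr F_A$. Third differences annihilate this polynomial, so $\omega_3(\mathscr F_A,D_A)\le224C_2E_A^3$. Thus Theorem \ref{second} contains Theorem 2.7 of [S], and condition (2.9) there can be dropped. Together with (a), this confirms the conjecture in Remark 2.11(b) of [S].
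\end{rems}

For matrices of rank one there are explicit sufficient conditions, due to \citet{vanZwet}. Bars denote averages, and $\log^+x=\max\{\log x,0\}$.

\begin{theorem}\label{rankone}
Let $a_{ij}=\alpha_i\beta_j$. Let $\gamma>0$, $s,s'>2$, $0<r<s$ and $0<r'<s'$ be such that
\begin{align*}
\sum_i|\alpha_i-\bar\alpha|^{r}&\ge\gamma n, & \sum_i|\alpha_i-\bar\alpha|^{s}&\le n/\gamma,\\
\sum_j|\beta_j-\bar\beta|^{r'}&\ge\gamma n, & \sum_j|\beta_j-\bar\beta|^{s'}&\le n/\gamma .
\end{align*}
Assume also that $\bigcup_j(\beta_j-\zeta,\beta_j+\zeta)$ has Lebesgue measure at least $\gamma n\zeta$ for some $\zeta\ge n^{-3/2}\log n$. Then, with $\mathscr K$ depending only on $\gamma,r,r',s,s'$,
\begin{itemize}
\item[(a)] $\|\mathscr F_A-e_{1,A}\|\le\mathscr K\bigl(D_A^2+\log^+(\mathscr KD_A\log n)\bigr)$,
\item[(b)] $\|\mathscr F_A-e_{2,A}\|\le\mathscr K\bigl(E_A^3+\log^+(\mathscr KD_A\log n)\bigr)$.
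\end{itemize}
\end{theorem}

As $\log^+x\le\min\{x^2,x^3\}$, this implies the bounds of order $(\log n)^2D_A^2$ and $n^{\epsilon}E_A^3$ in Theorem 2.12 of [S]. The logarithmic term vanishes once $D_A\log n\le1/\mathscr K$.

From now on $c$ is a positive absolute constant that may change at each occurrence. The constants in $O(\cdot)$ are also absolute.

\section{Proof of the basic inequality}\label{sec3}

In this section $B$ is any real $m\times m$ matrix with $m>12$. It need not be centered or normalized. Let $\kappa_1,\kappa_2,\dots$ be the cumulants of $T_B$, and set
\[
P_{p,B}(t)=\sum_{j=1}^{p-1}\kappa_j\frac{\ii^jt^{j-1}}{(j-1)!},\qquad
M_B(t)=\max_{C\in N(12,B)}|\varphi_C(t)| .
\]
So $P_{p,B}$ is the Taylor polynomial of order $p-2$ of $\varphi_B'/\varphi_B$ at $0$. The first-order results use only the case $p=4$ of the next lemma.

\begin{lemma}\label{basic}
There is an absolute constant $c_0\ge1$ such that, for $p\in\{4,5\}$ and $t\in\R$,
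\[
|\varphi_B'(t)-P_{p,B}(t)\varphi_B(t)|\le c_0L_p(B)|t|^{p-1}M_B(t).
\]
\end{lemma}

\begin{proof}
Shuffle the rows and columns of $B$ by independent uniform permutations $\rho$ and $\tau$, and take the trace:
\[
X_{rs}=b_{\rho(r)\tau(s)},\qquad T=\sum_rX_{rr}=\sum_ib_{i,\tau\rho^{-1}(i)} .
\]
Then $T$ has the law of $T_B$ and is independent of $\rho$. Call a product $Y=X_{r_1s_1}\cdots X_{r_ds_d}$ a \emph{monomial of degree $d$}; indices may repeat. Each $X_{rs}$ is a uniformly chosen entry of $B$. So by H\"older's inequality, every monomial $Y$ of degree $p$ satisfies
\begin{equation}\label{mom}
\E|Y|\le\mu:=L_p(B)/m .
\end{equation}
Let $J$ be a set of at most $12$ indices. Given the restrictions of $\rho$ and $\tau$ to $J$, the trace $T$ is a constant plus a copy of $T_C$, where $C$ is $B$ without the rows $\rho(J)$ and the columns $\tau(J)$. Hence every function $H$ of these restrictions satisfies
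\begin{equation}\label{local}
|\E(He^{\ii tT})|\le M_B(t)\,\E|H| .
\end{equation}

Now fix a monomial $Y$ of degree $d\le p-1$, and let $S=\{s_1,\dots,s_d\}$ be the set of its column indices. For an injection $u:S\to\{1,\dots,m\}$ put $Y_u=\prod_kX_{r_k,u(s_k)}$, and write $\Av_u$ for the average over all such $u$. As $u$ runs through the injections, so does $\tau u$. Therefore $\Av_uY_u$ is a function of $\rho$ alone, and so is independent of $T$. Its mean is $\E Y$. It follows that
\[
\E(Y)\,\varphi_B(t)=\Av_u\E(Y_ue^{\ii tT}).
\]
Extend each $u$ to a permutation that fixes all points outside $S\cup u(S)$. Replacing $\tau$ by $\tau u^{-1}$ preserves the law of $(\rho,\tau)$. It turns $Y_u$ into $Y$ and $T$ into $T+W_u$, where
\[
W_u=\sum_{r\in S\cup u(S)}\bigl(X_{r,u^{-1}(r)}-X_{rr}\bigr)
\]
is a signed sum of at most $4d$ entries. Thus
\begin{equation}\label{swap}
\E(Y)\,\varphi_B(t)=\Av_u\E\bigl(Ye^{\ii tW_u}e^{\ii tT}\bigr).
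\end{equation}
Expand $e^{\ii tW_u}$ by Taylor's formula, with a remainder of modulus at most $|tW_u|^{p-d}$. Together, $Y$ and $W_u$ involve at most $3d\le12$ indices. So \eqref{local} and \eqref{mom} apply to the remainder, and we get
\begin{equation}\label{rec}
\E(Ye^{\ii tT})=\E(Y)\varphi_B(t)-\sum_{j=1}^{p-d-1}\frac{(\ii t)^j}{j!}\Av_u\E\bigl(YW_u^je^{\ii tT}\bigr)+O\bigl(\mu|t|^{p-d}M_B(t)\bigr).
\end{equation}

We claim that there is a polynomial $Q_Y$ of degree less than $p-d$ such that
\begin{equation}\label{claim}
\E(Ye^{\ii tT})=Q_Y(t)\varphi_B(t)+O\bigl(\mu|t|^{p-d}M_B(t)\bigr)\qquad\text{for all }t.
\end{equation}
This follows by downward induction on $d$. For $d=p-1$ the sum in \eqref{rec} is empty. For smaller $d$, each $YW_u^j$ in that sum is a signed sum of at most $(4d)^j$ monomials of degree $d+j\le p-1$. Inserting \eqref{claim} for these monomials into \eqref{rec} gives \eqref{claim} for $Y$.

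By symmetry, $\varphi_B'(t)=\ii m\,\E(X_{11}e^{\ii tT})$. So the case $Y=X_{11}$ yields a polynomial $P$ of degree at most $p-2$ with
\[
\varphi_B'(t)=P(t)\varphi_B(t)+O\bigl(L_p(B)|t|^{p-1}M_B(t)\bigr).
\]
Since $\varphi_B(0)=1$ and $M_B\le1$, the difference $\varphi_B'/\varphi_B-P$ vanishes to order at least $p-1$ at $0$. Hence $P=P_{p,B}$.
\end{proof}

\section{Estimates for the characteristic function}\label{sec4}

We may assume that $A=\hat A$. Write $D=D_A$ and $\lambda=\lambda_{1,A}$, and let $\nu$ be the signed measure with distribution function $\mathscr F_A-e_{1,A}$. Its total variation is at most $2+cD$, so Theorems \ref{smooth}, \ref{main} and \ref{rankone}(a) are trivial for $D>1/40$. We therefore assume that $D\le1/40$. Then $n\ge400$ by \eqref{holder}. Put
\[
k_0=\lfloor(40D)^{-2}\rfloor\ge1,
\]
and fix an absolute constant $\varepsilon$ with $0<\varepsilon\le1/(40c_0)$.

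We first check that deleting a small multiple of $D^{-2}$ rows and columns does little harm.

\begin{lemma}\label{minors}
Every $B\in N(12k_0,A)$ has more than $12$ rows and satisfies $L_4(B)\le2D^2$ and $\sigma_B^2\ge1/2$.
\end{lemma}

\begin{proof}
Let $B$ have $m=n-l$ rows. Then $l\le1/(128D^2)\le n/32$, which gives the first two assertions. At most $2ln$ entries were deleted. By the Cauchy--Schwarz inequality, the sum $w$ of their squares satisfies $w\le(2ln\cdot nD^2)^{1/2}\le n/8$.

Each row sum $R_i$ of $B$ is minus the sum of the $l$ entries deleted from that row, and likewise for each column sum $R_j'$. Hence $\sum R_i^2+\sum R_j'^2\le lw\le mw$, and
\[
(m-1)\sigma_B^2=\sum_{i,j}b_{ij}^2-\frac1m\Bigl(\sum_iR_i^2+\sum_jR_j'^2\Bigr)+m^2b_{\cdot\cdot}^2\ge n-1-2w\ge\frac{n-1}2 .\qedhere
\]
\end{proof}

If $\operatorname{Re}P(s)\le-s/2$ on $[0,t]$, then variation of constants shows that every continuously differentiable $f$ satisfies
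\begin{equation}\label{ode}
|f(t)|\le|f(0)|e^{-t^2/4}+\int_0^te^{-(t^2-s^2)/4}\,|f'(s)-P(s)f(s)|\,ds .
\end{equation}
This applies to $P=P_{4,B}$ for every $B$ in Lemma \ref{minors}, because $\operatorname{Re}P_{4,B}(s)=-\sigma_B^2s$. In the next two proofs we take $t\ge0$; negative $t$ follow by complex conjugation.

\begin{lemma}\label{decay}
For $|t|\le\varepsilon/D$ we have $M_A(t)\le3e^{-t^2/8}$.
\end{lemma}

\begin{proof}
Define
\[
v_k=\max\bigl\{e^{t^2/8}|\varphi_B(t)|:\ B\in N(12k,A),\ 0\le t\le\varepsilon/D\bigr\}.
\]
Let $1\le k\le k_0$ and $B\in N(12k,A)$. For $0\le s\le\varepsilon/D$, Lemmas \ref{basic} and \ref{minors} give
\[
|\varphi_B'(s)-P_{4,B}(s)\varphi_B(s)|\le2c_0D^2s^3M_B(s)\le2c_0\varepsilon^2v_{k+1}\,se^{-s^2/8}.
\]
By \eqref{ode}, for $0\le t\le\varepsilon/D$,
\[
e^{t^2/8}|\varphi_B(t)|\le1+2c_0\varepsilon^2v_{k+1}\,e^{-t^2/8}\int_0^tse^{s^2/8}\,ds\le1+8c_0\varepsilon^2v_{k+1}.
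\]
Hence $v_k\le1+v_{k+1}/2$, and iteration gives $v_1\le2+2^{-k_0}v_{k_0+1}$. For the last term the trivial bound $|\varphi_B|\le1$ suffices, since it gives
\[
v_{k_0+1}\le e^{\varepsilon^2/(8D^2)}\le e^{k_0/4}\le2^{k_0}.
\]
Thus $v_1\le3$.
\end{proof}

The Fourier transform $\hat\nu(t)=\int e^{\ii tx}\,\nu(dx)$ equals $\varphi_A(t)-g(t)$, where
\[
g(t)=e^{-t^2/2}\bigl(1+\lambda(\ii t)^3/6\bigr).
\]

\begin{lemma}\label{cf}
For $0<|t|\le\varepsilon/D$ we have $|\hat\nu(t)/t|+|\hat\nu'(t)|\le cD^2e^{-t^2/10}$.
\end{lemma}

\begin{proof}
Let $P(t)=P_{4,A}(t)=-t-\ii\kappa_3t^2/2$. Sort the terms of $T_A^3$ by the number of distinct rows, and use that all rows and columns of $A$ sum to zero. This gives the familiar formula
\begin{equation}\label{third}
\kappa_3=\E T_A^3=\lambda\Bigl(1+\frac3{n-1}+\frac4{(n-1)(n-2)}\Bigr)=\lambda+O(D^3).
\end{equation}
Direct differentiation shows that
\[
g'(t)-P(t)g(t)=e^{-t^2/2}\bigl(\ii(\kappa_3-\lambda)t^2/2+\kappa_3\lambda t^5/12\bigr),
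\]
and both coefficients on the right are $O(D^2)$. By Lemmas \ref{basic} and \ref{decay}, $|\varphi_A'-P\varphi_A|\le3c_0D^2t^3e^{-t^2/8}$ on $[0,\varepsilon/D]$. Subtracting, we find that on this interval
\begin{equation}\label{defect}
|\hat\nu'(t)-P(t)\hat\nu(t)|\le cD^2e^{-t^2/9}.
\end{equation}
As $\hat\nu(0)=0$, \eqref{ode} now gives $|\hat\nu(t)|\le cD^2te^{-t^2/9}$. Inserting this into \eqref{defect} gives the bound for $\hat\nu'$.
\end{proof}

\section{Proof of Theorems \ref{smooth} and \ref{main}}\label{sec5}

We smooth with a Jackson kernel, as is customary in approximation theory. Let $Z$ have a density proportional to $(\sin(\varepsilon x/6)/x)^6$. Then $Z$ is symmetric and $\E|Z|^3\le c$. Its characteristic function $\chi$ is a multiple of the sixfold convolution of $1_{[-\varepsilon/6,\varepsilon/6]}$, so it vanishes outside $[-\varepsilon,\varepsilon]$.

\begin{lemma}\label{tv}
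For $D\le h\le1$ and every bounded measurable $q$,
\[
\Bigl|\int\E q(x+hZ)\,\nu(dx)\Bigr|\le c\|q\|D^2 .
\]
\end{lemma}

\begin{proof}
The integral equals $\int qf\,dx$, where $f$ is the density of the convolution of $\nu$ with the law of $hZ$. The transform $\hat f(t)=\hat\nu(t)\chi(ht)$ vanishes for $|t|>\varepsilon/D$, and $\chi$ and $\chi'$ are bounded. The Cauchy--Schwarz inequality, Plancherel's identity and Lemma \ref{cf} give
\[
\Bigl(\int|f|\,dx\Bigr)^2\le\pi\int(1+x^2)f(x)^2\,dx=\frac12\int\bigl(|\hat f|^2+|\hat f'|^2\bigr)\,dt\le cD^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Since $\E Z=0$, Taylor's formula gives $|\E q(x+DZ)-q(x)|\le c\|q''\|D^2$. Integrate against $\nu$, whose total variation is at most $c$, and apply Lemma \ref{tv} with $h=D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $G=\mathscr F_A-e_{1,A}$. By Lemma \ref{tv} with $q=1_{(-\infty,z]}$ and the symmetry of $Z$,
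\begin{equation}\label{avg}
|\E G(z+hZ)|\le cD^2\qquad\text{for }z\in\R,\ D\le h\le1.
\end{equation}
For a positive integer $j$, the function $\Delta_{jx}^kG$ is a sum of $j^k$ translates of $\Delta_x^kG$. Also, $\|\Delta_x^kG\|$ is even in $x$. Taking $j=\lceil|y|\rceil$ and $x=Dy/j$, we obtain
\begin{equation}\label{dilate}
\|\Delta_{Dy}^kG\|\le(1+|y|)^k\,\omega_k(G,D)\qquad\text{for }y\ne0.
\end{equation}
Now take expectations in the identity
\[
G(z)=2G(z+DZ)-G(z+2DZ)+\Delta_{DZ}^2G(z).
\]
By \eqref{avg} and \eqref{dilate}, $\|G\|\le cD^2+c\,\omega_2(G,D)$. Finally,
\[
\omega_2(G,D)\le\omega_2(\mathscr F_A,D)+D^2\|e_{1,A}''\|\le\omega_2(\mathscr F_A,D)+cD^2 .
\]
This proves the first assertion. The second follows because \eqref{cond} gives $\omega_2(\mathscr F_A,D)\le2C_1D^2$.
\end{proof}

\section{Proof of Theorem \ref{rankone}(a)}\label{sec6}

We keep the normalization of Section \ref{sec4} and quote two results. The first is Theorem 2.1 of \citet{vanZwet}, which is also used in [S]. Under the hypotheses of Theorem \ref{rankone}, it provides $b_1,\dots,b_4>0$, depending only on $\gamma,r,r',s,s'$, such that
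\[
|\E e^{\ii t\mathscr T_A}|\le b_1n^{-b_2\log n}\qquad\text{for }b_3\log n\le|t|\le U:=b_4n^{3/2}.
\]
The second is Esseen's inequality \citep[Section XVI.3]{Feller}:
\[
\|\mathscr F_A-e_{1,A}\|\le c\int_0^U|\hat\nu(t)|\,\frac{dt}t+\frac{c\|e_{1,A}'\|}U .
\]

By Lemma \ref{cf}, the range $t\le\varepsilon/D$ contributes at most $cD^2$. For larger $t$ we use $|\hat\nu|\le|g|+|\varphi_A|$. The integral of $|g|/t$ is then at most $(D/\varepsilon)^3\int_0^\infty t^2|g|\,dt\le cD^3$. The integral of $|\varphi_A|/t$ over $\varepsilon/D\le t\le b_3\log n$ is at most $\log^+(b_3D\log n/\varepsilon)$. The rest of that integral and the term with $1/U$ are bounded by a multiple of $n^{-3/2}\le8D^3$, with a factor depending only on $b_1,\dots,b_4$. \qed

\section{The proofs for the second order}\label{sec7}

Again let $A=\hat A$. If $D>1/40$, then \eqref{holder} gives $\|\mathscr F_A-e_{2,A}\|\le c(1+D^2)\le cE_A^3$. So assume that $D\le1/40$.

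The only new computation is the fourth cumulant. Put $S_k=\sum a_{ij}^k$ and $(n)_k=n!/(n-k)!$, and let
\[
V=\sum_{i,j,k}\bigl(a_{ij}^2a_{ik}^2+a_{ij}^2a_{kj}^2\bigr)\le2nS_4,\qquad
Q=\operatorname{tr}\bigl((AA^{\top})^2\bigr)\le S_2^2 .
\]
Sorting the terms as in \eqref{third} gives
\[
\E T_A^4=\frac{S_4}n+\frac{3S_2^2-3V+7S_4}{(n)_2}+\frac{6S_2^2-12V+24S_4}{(n)_3}+\frac{3S_2^2+6Q-18V+36S_4}{(n)_4}.
\]
Since $S_2=n-1$, $S_4=nD^2$ and $1/n\le4D^2$, it follows that
\[
\kappa_4=\E T_A^4-3=D^2+3/n-3V/n^2+O(D^4)=\lambda_{2,A}+O(D^4).
\]
In particular $\kappa_4=O(D^2)$. We may therefore choose the absolute constant $\varepsilon$ so small that $\operatorname{Re}P_{5,A}(t)=-t+\kappa_4t^3/6\le-t/2$ on $[0,\varepsilon/D]$.

Let $\xi=\lambda(\ii t)^3/6$ and $\eta=\lambda_{2,A}(\ii t)^4/24$. The Fourier transform of $e_{2,A}'$ is
\[
g_2=e^{-t^2/2}(1+\xi+\eta+\xi^2/2).
\]
The coefficients of $P_{5,A}$ and of $-t+\xi'+\eta'$ differ by $O(D^3)$. Moreover,
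\[
g_2'-(-t+\xi'+\eta')g_2=-e^{-t^2/2}\bigl\{\xi'(\eta+\xi^2/2)+\eta'(\xi+\eta+\xi^2/2)\bigr\},
\]
and the polynomial in braces has coefficients $O(D^3)$. Let $\nu_2$ be the signed measure with distribution function $G_2=\mathscr F_A-e_{2,A}$. Lemma \ref{basic} with $p=5$ and Lemma \ref{decay} now give
\[
|\hat\nu_2'(t)-P_{5,A}(t)\hat\nu_2(t)|\le cE_A^3e^{-t^2/9}\qquad\text{for }0\le t\le\varepsilon/D .
\]
This is \eqref{defect} with $\nu_2$, $P_{5,A}$ and $E_A^3$ in place of $\nu$, $P$ and $D^2$. Lemmas \ref{cf} and \ref{tv} were deduced from \eqref{defect} and \eqref{ode}. So they hold for $\nu_2$, and \eqref{avg} holds for $G_2$, with $E_A^3$ replacing $D^2$ on the right-hand sides.

To prove Theorem \ref{second}, take expectations in
\[
G_2(z)=3G_2(z+DZ)-3G_2(z+2DZ)+G_2(z+3DZ)-\Delta_{DZ}^3G_2(z).
\]
With \eqref{dilate} for $G_2$ and $k=3$, we obtain
\[
\|G_2\|\le cE_A^3+c\,\omega_3(G_2,D)\le cE_A^3+c\,\omega_3(\mathscr F_A,D)+cD^3\|e_{2,A}'''\|,
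\]
and the last term is at most $cE_A^3$.

For Theorem \ref{rankone}(b), repeat Section \ref{sec6} with $\nu_2$, $g_2$ and $e_{2,A}$. The range $t\le\varepsilon/D$ now contributes at most $cE_A^3$, and all the other bounds are unchanged. \qed

\begin{thebibliography}{99}

\bibitem[Barbour(1986)]{Barbour}
\textsc{Barbour, A. D.} (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \textit{Probab. Theory Related Fields} \textbf{72} 289--303.

\bibitem[Bickel and Robinson(1982)]{BR}
\textsc{Bickel, P. J. and Robinson, J.} (1982). Edgeworth expansions and smoothness. \textit{Ann. Probab.} \textbf{10} 500--503.

\bibitem[Bickel and van Zwet(1978)]{BvZ}
\textsc{Bickel, P. J. and van Zwet, W. R.} (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. \textit{Ann. Statist.} \textbf{6} 937--1004.

\bibitem[Bolthausen(1984)]{Bolthausen}
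\textsc{Bolthausen, E.} (1984). An estimate of the remainder in a combinatorial central limit theorem. \textit{Z. Wahrsch. verw. Gebiete} \textbf{66} 379--386.

\bibitem[Does(1983)]{Does}
\textsc{Does, R. J. M. M.} (1983). An Edgeworth expansion for simple linear rank statistics under the null-hypothesis. \textit{Ann. Statist.} \textbf{11} 607--624.

\bibitem[Feller(1971)]{Feller}
\textsc{Feller, W.} (1971). \textit{An Introduction to Probability Theory and Its Applications} \textbf{2}, 2nd ed. Wiley, New York.

\bibitem[Hoeffding(1951)]{Hoeffding}
\textsc{Hoeffding, W.} (1951). A combinatorial central limit theorem. \textit{Ann. Math. Statist.} \textbf{22} 558--566.

\bibitem[Rinott and Rotar(2003)]{RR}
\textsc{Rinott, Y. and Rotar, V.} (2003). On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. \textit{Probab. Theory Related Fields} \textbf{126} 528--570.

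\bibitem[Robinson(1978)]{Robinson}
\textsc{Robinson, J.} (1978). An asymptotic expansion for samples from a finite population. \textit{Ann. Statist.} \textbf{6} 1005--1011.

\bibitem[Roos(2019)]{Roos19}
\textsc{Roos, B.} (2019). New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.

\bibitem[Roos(2022)]{Roos22}
\textsc{Roos, B.} (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. \textit{Theory Probab. Appl.} \textbf{67} 118--139. Numbering as in arXiv:2004.11739.

\bibitem[Schneller(1989)]{S89}
\textsc{Schneller, W.} (1989). Edgeworth expansions for linear rank statistics. \textit{Ann. Statist.} \textbf{17} 1103--1123. Erratum: \textbf{54} (2026) 1649--1653.

\bibitem[Schneller(2025)]{S25}
\textsc{Schneller, W.} (2025). \textit{Edgeworth Expansions for Linear Rank Statistics Using Stein's Method}. arXiv:2511.12187.

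\bibitem[Schneller(2026)]{S26}
\textsc{Schneller, W.} (2026). Edgeworth expansions for linear rank statistics -- consolidated version. arXiv:2607.05284.

\bibitem[Tikhomirov(1980)]{Tikhomirov}
\textsc{Tikhomirov, A. N.} (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \textit{Theory Probab. Appl.} \textbf{25} 790--809.

\bibitem[van Zwet(1982)]{vanZwet}
\textsc{van Zwet, W. R.} (1982). On the Edgeworth expansion for the simple linear rank statistic. In \textit{Nonparametric Statistical Inference}, Colloq. Math. Soc. J\'anos Bolyai \textbf{32} 889--909. North-Holland, Amsterdam.

\end{thebibliography}
\end{document}
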